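# Extracting Common Components from Biased Anchors: The Minimax Exponent at Every Level of Distribution Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

When two sensors are only partially aligned, their common component has to be learned from the samples that both sensors observed. These samples, called anchors, are often unrepresentative. We determine what this costs. We consider two noiseless views that are $C^\beta$ embeddings, $\beta>1$, of closed manifolds of dimensions $d_1$ and $d_2$. The population has a smooth positive density with conditionally independent nuisance variables. The density of the $M$ anchors is bounded above and below, and it differs from the population density by at most order $\gamma$ in total variation, uniformly over the first view. For the uniform error of a first-view embedding, we find the minimax rate, up to a factor $M^{o(1)}$, for every $\gamma\in[0,1]$. If $d_2\le d_1$, the rate is $M^{-\beta/d_1}$ whatever the discrepancy. If $d_2>d_1$, discrepancy is harmless below an explicit threshold, and above it the rate is $(\gamma^{d_2-2}M^{-\beta-1})^{\beta/(d_1+\beta d_2)}$. One estimator attains these rates without knowing $\gamma$. No number of unaligned first-view samples improves the exponent in the worst case.

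## 1 Introduction

Two sensors pointed at the same system record a mixture of shared information and sensor-specific effects. Separating the two is a basic task of multiview analysis. In the common variable model of Lederman & Talmon (2018), the views are unknown nonlinear functions of $(X,Y)$ and $(X,Z)$, and the goal is to represent $X$ while discarding the nuisance variables $Y$ and $Z$. In many applications the second sensor is available for only part of the data. Weiss et al. (2026) introduced ADM+ for this setting. It uses the aligned samples as anchors, through which information passes from one view to the other.

Their formulation includes an important complication: the anchors may follow a different distribution from the population. For example, a camera may drop frames depending on what it sees. Such selection can make $Y$ and $Z$ dependent given $X$, and conditional independence is what allows diffusion methods to average the nuisance variables out. Weiss et al. support the robustness of ADM+ with an infinite-sample expansion and with experiments, and they leave the dependence on the number of anchors open. This raises three questions about the problem itself. How accurately can $X$ be recovered from $M$ biased anchors? How much bias can be tolerated? Can unaligned samples compensate for it?

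In this work, we answer these questions for noiseless $C^\beta$ views under the uniform error. Let $d_1$ and $d_2$ be the intrinsic dimensions of the views, and let $\gamma\in[0,1]$ measure the discrepancy between the anchors and the population. The assumptions are given in Sec. 3. Define

$$
\delta(M,\gamma)=
\begin{cases}
M^{-\beta/d_1}, & d_2\le d_1,\\[4pt]
\left(\dfrac{\max\{\gamma,\gamma_*\}^{\,d_2-2}}{M^{\beta+1}}\right)^{\frac{\beta}{d_1+\beta d_2}}, & d_2>d_1,
\end{cases}
\qquad
\gamma_*=M^{-\frac{\beta(d_2-d_1)}{d_2(d_1+2\beta)}} .
\tag{1}
$$

We construct an estimator that does not know $\gamma$ and has error at most $\delta(M,\gamma)$, up to logarithms. We then prove that no estimator improves on this by a power of $M$, even if it knows the distribution of the first view exactly.

The main content of (1) is its dependence on $\gamma$. Biased anchors never create an error floor. When the partially observed view has the larger dimension, however, they change the exponent as soon as $\gamma$ exceeds $\gamma_*$ by a power of $M$. The optimal response is to compare only anchors that are unusually close in the second view, and to require closer pairs as the bias grows.

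Sec. 2 reviews related work. Sec. 3 formulates the problem, and Sec. 4 collects preliminaries. Sec. 5 presents the estimator, Sec. 6 states the theorems, and Sec. 7 concludes. The proofs are in Appendices A and B.

## 2 Related Work

Alternating diffusion and its anchor-based variants have been analyzed through their limiting operators (Lederman & Talmon, 2018; Talmon & Wu, 2019; Yeh et al., 2025; Weiss et al., 2026). The finite-sample analysis of Yeh et al. concerns pointwise operator convergence for views without nuisance variables. These works describe particular algorithms and do not give statistical lower bounds.

In nonlinear multiview learning, von Kügelgen et al. (2021) and Lyu et al. (2022) showed that matching two encoders identifies the common variable up to an invertible map. Lyu et al. also bound the sensitivity of the encoder to the nuisance variables in terms of a Rademacher complexity, for pairs drawn from the population. Our first step uses the same matching principle. Minimax results are available for linear shared subspaces (Song et al., 2026). One could also treat the anchors as samples from a manifold of dimension $d_X+d_Y+d_Z$ and estimate that manifold, which for integer $\beta\ge2$ has rate $M^{-\beta/(d_X+d_Y+d_Z)}$ up to logarithms (Aamari & Levrard, 2019). The rate (1) is polynomially faster for every $\gamma$.

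Technically, the closest work concerns variance estimation in regression with a random design. Close-pair estimators were used there by Robins et al. (2008). Dobriban et al. (2026) and Aronow & Lopatto (2026) combined close pairs with a smooth correction at a coarser scale, as we do. Our lower bound shares three devices with that of Aronow & Lopatto: separable representations of truncated Lagrange polynomials, absorption of signed moment corrections into a random design density, and reweighting of the prior by the total mass. Their target is a scalar, and their design density is constrained only by upper and lower bounds. Here the target is a representation defined up to reparametrization, and the design has a total variation budget $\gamma$. We spend that budget on a sparse set of cells and hide the remaining signal in the geometry of the second view.

## 3 Problem Formulation

Let $\mathcal M_X,\mathcal M_Y,\mathcal M_Z$ be closed connected smooth Riemannian manifolds of dimensions $d_X,d_Y,d_Z\ge1$, with volume measures normalized to have mass one. Set $d_1=d_X+d_Y$ and $d_2=d_X+d_Z$. A latent triplet $(x,y,z)$ produces the measurements

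$$a=f(x,y)\in\mathbb R^{q_1},\qquad b=g(x,z)\in\mathbb R^{q_2}.$$

We observe $M$ independent anchors $(a_i,b_i)$ whose latent density is $\tilde p$. Independently, we observe $L$ unaligned first-view measurements whose latent density is $p$.

Fix $\beta>1$ and $A\ge2$. We write $C^\beta$ for the Hölder space $C^{k,\beta-k}$ with $k=\lceil\beta\rceil-1$. Its norm is computed in a fixed finite atlas, dominates the supremum norm, and satisfies $\|1\|_{C^\beta}=1$.

**Definition 1.** For $\gamma\in[0,1]$, the class $\mathcal P(\gamma)$ consists of all $(f,g,p,\tilde p)$ with the following properties.

- **(A1)** $\|f\|_{C^\beta}\le A$ and $|f(w)-f(w')|\ge d(w,w')/A$ for all $w,w'$. The same holds for $g$.
- **(A2)** $\|p\|_{C^\beta}\le A$ and $p\ge1/A$. Under $p$, the variables $Y$ and $Z$ are independent given $X$.
- **(A3)** $1/A\le\tilde p\le A$, and $\displaystyle\sup_{x,y}\int|\tilde p-p|(x,y,z)\,dz\le A\gamma$.

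The anchor density need not be smooth or conditionally independent. At $\gamma=0$ the anchors are representative. At $\gamma=1$ the last condition in (A3) holds automatically, so the selection is arbitrary apart from the density bounds.

The common variable is determined only up to reparametrization, so we allow a bounded distortion.

**Definition 2.** For $\Phi:\mathbb R^{q_1}\to\mathbb R^r$ and $\kappa\ge1$, let

$$\operatorname{err}_\kappa(\Phi)=\inf_G\ \sup_{x,y}\,|\Phi(f(x,y))-G(x)|,$$

where $G:\mathcal M_X\to\mathbb R^r$ ranges over maps satisfying $\kappa^{-1}d(x,x')\le|G(x)-G(x')|\le\kappa\, d(x,x')$.

A small error means that $\Phi$ embeds the common manifold faithfully and nearly ignores $Y$. This holds at every first-view measurement, including the unaligned ones.

## 4 Preliminaries

Constants $c,C$ may depend on the manifolds, $q_1,q_2,\beta$ and $A$, and $M$ is taken sufficiently large. The symbol $\lesssim$ hides a factor $C(\log M)^C$.

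### 4.1 Hölder Functions

We use three standard facts. For the first two, see Hörmander (1976, Appendix A).

**(F1)** For $0<h\le1$, we have $\operatorname{Lip}U\le C(h^{-1}\|U\|_\infty+h^{\beta-1}\|U\|_{C^\beta})$.

**(F2)** We have $\|UV\|_{C^\beta}\le C(\|U\|_\infty\|V\|_{C^\beta}+\|U\|_{C^\beta}\|V\|_\infty)$. If $\Theta$ is smooth near a fixed compact set containing the range of $U$, then $\|\Theta\circ U\|_{C^\beta}\le C_\Theta(1+\|U\|_{C^\beta})$. Compositions of $C^\beta$-bounded maps are $C^\beta$-bounded.

**(F3)** If $f$ satisfies (A1), every $U\in C^\beta$ can be written as $\phi\circ f$ with $\|\phi\|_{C^\beta}\le C\|U\|_{C^\beta}$. Indeed, at a fixed scale the image of $f$ is a $C^\beta$ graph over its tangent space. One extends $U$ constantly in the normal directions and glues with a partition of unity. The same applies to any $C^\beta$-bounded bi-Lipschitz embedding.

Applying (F1) at a large multiple of $h$ gives, for small $h$,

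$$\|U\|_\infty\le\tau+h\operatorname{Lip}U\quad\Longrightarrow\quad\|U\|_\infty\le2\tau+Ch^\beta\|U\|_{C^\beta}.\tag{2}$$

Also by (F1), a $C^\beta$-bounded sequence that tends to zero uniformly has Lipschitz constants tending to zero.

### 4.2 Scales

Let $\rho=M^{-1/d_2}$ be the typical spacing of the anchors in the second view. When $d_2>d_1$, so that $d_2\ge3$, define for $\gamma_*\le\gamma\le1$

$$h_\gamma=\big(\gamma^{d_2-2}M^{-\beta-1}\big)^{1/(d_1+\beta d_2)},\qquad s_\gamma=h_\gamma^\beta\,\rho^{1-\beta}/\gamma .$$

Direct substitution gives

$$M^2h_\gamma^{d_1}s_\gamma^{d_2}=\gamma^{-2},\qquad \gamma\, s_\gamma\,\rho^{\beta-1}=h_\gamma^\beta=\delta(M,\gamma).\tag{3}$$

The scale $h_\gamma$ increases with $\gamma$, and $s_\gamma$ decreases. Moreover, $s_1\le h_1\le\rho$ and $s_{\gamma_*}=\rho$.

## 5 Proposed Method

### 5.1 Definitions and Notation

Split the anchors into three folds $I_1,I_2,I_3$ of size $\lfloor M/3\rfloor$. Functions of a measurement are defined on the closed ball of radius $A$ in the corresponding ambient space. Call $(\phi,\psi)$ a *matched pair* if

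$$\|\phi\|_{C^\beta}\le1,\qquad\|\psi\|_{C^\beta}\le1,\qquad\phi(a_i)=\psi(b_i)\quad\text{for all }i\in I_1.$$

The product of the two unit balls is compact in $C^1\times C^1$. Fix a cover of it by $r$ closed balls of $C^1$-diameter at most $\epsilon_0$, where $\epsilon_0$ is a small constant chosen in Lemma 3.

Fix a smooth $K_0:\mathbb R^{q_2}\to[0,1]$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Given a matched pair and scales $h,s$, define for $i\in I_2$ and $l\in I_3$

$$K_{il}=K_0\big((b_i-b_l)/s\big),\qquad \lambda_{il}=\psi(b_i)-\psi(b_l)+\phi(a_l).$$

For $k\in I_1$ and a function $\chi$ of the first view, define the local residual

$$T_k(\chi)=\frac{\sum_{i,l}\mathbf 1\{|a_i-a_k|\le h\}\,K_{il}\,\big(\chi(a_i)-\lambda_{il}\big)}{\sum_{i,l}\mathbf 1\{|a_i-a_k|\le h\}\,K_{il}},\qquad \frac00:=0.$$

### 5.2 Proposed Algorithm

The constants $C_1,C_2,C_3$ below are chosen sufficiently large in Appendix A.

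**Algorithm 1**

1. **Match.** From each of the $r$ balls, choose a matched pair $(\phi_j,\psi_j)$ if there is one, and the zero pair otherwise. If $d_2\le d_1$, return $\hat\Phi=(\phi_1,\dots,\phi_r)$.
2. **Regress on close pairs.** Let $\Gamma$ consist of $1$ and the numbers $\gamma_*,2\gamma_*,4\gamma_*,\dots$ that are smaller than $1$. For each $\gamma\in\Gamma$, set $h=h_\gamma\log^3M$ and $s=s_\gamma$. For each $j$, use $(\phi_j,\psi_j)$ to form $T_k$, and minimize $\max_k|T_k(\chi)|$ over $\|\chi\|_{C^\beta}\le C_1$. The $r$ minimizers form $\hat\Phi_\gamma$.
3. **Select.** Say that $\gamma\in\Gamma$ *passes* if, for every larger $\gamma'\in\Gamma$, some $\Theta:\mathbb R^r\to\mathbb R^r$ with $\|\Theta\|_{C^\beta}\le C_2$ satisfies
$$\max_{k\in I_1}\big|\hat\Phi_\gamma(a_k)-\Theta(\hat\Phi_{\gamma'}(a_k))\big|\le(\log M)^{C_3}\,\delta(M,\gamma').$$
Return $\hat\Phi=\hat\Phi_{\hat\gamma}$, where $\hat\gamma$ is the smallest value that passes.

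All choices are made from compact sets with closed dependence on the data, so they can be made measurably. Step 2 is a constrained estimator in the style of Nemirovski (2000). Step 3 is the method of Lepski (1991), with comparisons made up to reparametrization.

### 5.3 Diffusion Perspective

The following explanation motivates the proof. Step 1 relies on paths that alternate between the two views and switch at anchors. A matched pair changes little along such a path. These paths connect different values of $Y$ even when most anchors have no close neighbor in the second view. The argument uses no independence between $Y$ and $Z$, so selection bias does not affect it.

Step 2 is one step of alternating diffusion applied to the residual of Step 1. The value $\lambda_{il}$ is a label for the common variable of anchor $i$, with error of order $s\rho^{\beta-1}$. A first-view window of radius $h$ contains about $M^2h^{d_1}s^{d_2}$ such labels. Averaging removes their error, except for a fraction $\gamma$ that selection can bias. The total error is therefore about

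$$h^\beta+s\rho^{\beta-1}\Big(\gamma+\big(M^2h^{d_1}s^{d_2}\big)^{-1/2}\Big),\qquad s\le\rho .$$

By (3), the scales $h_\gamma$ and $s_\gamma$ balance the three terms.

## 6 Theoretical Analysis

### 6.1 Main Theorems

**Theorem 1 (upper bound).** *There are $r,\kappa,C,M_0$, depending only on the three manifolds, $q_1,q_2,\beta$ and $A$, such that the following holds for $M\ge M_0$. For every $\gamma\in[0,1]$ and every model in $\mathcal P(\gamma)$, the output of Algorithm 1 satisfies*

$$\operatorname{err}_\kappa(\hat\Phi)\le(\log M)^C\,\delta(M,\gamma)$$

*with probability at least $1-1/M$. The algorithm uses neither $\gamma$ nor the unaligned samples.*

**Theorem 2 (lower bound).** *Suppose that some smooth embeddings $f_0,g_0$ satisfy (A1) with $A/2$ in place of $A$. Fix $\kappa\ge1$ and $\epsilon>0$. For arbitrary sequences $\gamma_M\in[0,1]$, $L_M$ and $r_M$,*

$$\liminf_{M\to\infty}\ \inf_{\hat\Phi}\ \sup_{\mathcal P(\gamma_M)}\ \Pr\Big(\operatorname{err}_\kappa(\hat\Phi)\ge M^{-\epsilon}\,\delta(M,\gamma_M)\Big)\ge\frac12 .$$

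*The infimum is over all estimators with values in $\mathbb R^{r_M}$ that use $M$ anchors and $L_M$ unaligned first-view samples. The bound holds even if the latent population is known to be uniform and the distribution of its first view is known exactly.*

The hypothesis of Theorem 2 only requires that $A$ and the ambient dimensions be large enough.

### 6.2 Interpretation

When $d_Z\le d_Y$, bias does not affect the exponent. When $d_Z>d_Y$, there are two phases.

| Discrepancy | Rate, up to $M^{o(1)}$ | Pair distance used |
|---|---|---|
| $\gamma\le\gamma_*$ | $M^{-\frac{\beta(d_2+2\beta)}{d_2(d_1+2\beta)}}$ | the typical spacing $\rho$ |
| $\gamma_*\le\gamma\le1$ | $\big(\gamma^{d_2-2}M^{-\beta-1}\big)^{\frac{\beta}{d_1+\beta d_2}}$ | $s_\gamma$, decreasing in $\gamma$ |

Write the rate as $M^{-\beta/D}$. Below the threshold, the effective dimension $D$ is less than $d_1+2\beta$, however large $d_Z$ is. For any fixed $\gamma>0$, it is $(d_1+\beta d_2)/(\beta+1)$, which grows linearly with $d_Z$. An arbitrarily small fixed discrepancy thus exposes the first-view embedding to the dimension of the other sensor's nuisance variable.

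For example, take $\beta=2$, $d_X=d_Y=1$ and $d_Z=9$. The rate is $M^{-7/15}$ for $\gamma\le M^{-4/15}$. Above this threshold it is $\gamma^{8/11}M^{-3/11}$.

Since Algorithm 1 ignores the unaligned samples, $p$ in Theorem 1 can be any density satisfying (A2). In particular, a smooth positive reweighting of the population by a function of one view is free, provided the reweighted density still satisfies (A2).

## 7 Conclusions

We determined the minimax exponent for extracting a common component from biased anchors, jointly in the number of anchors and the size of the discrepancy. The result identifies when bias matters and how much of it can be tolerated. It also shows that adapting to an unknown discrepancy costs nothing in the exponent.

Several questions remain open. Our bounds differ by a subpolynomial factor and concern the uniform error with noiseless measurements. Average errors may behave differently. Theorem 2 is a worst-case statement about unaligned samples from the first view. It does not cover unaligned second-view samples or models with additional product geometry. Finally, we do not analyze the running time of Algorithm 1, and we do not claim that ADM+ attains (1).

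## A Upper Bound Proof

Here, "with high probability" means with probability at least $1-M^{-2}$. We use $O(\log M)$ such events, which gives the probability in Theorem 1.

### A.1 Alternating Chains

**Lemma 1.** *Let $r_2\le\min\{r_1,\rho\}$, with $r_1=o(1)$ and $M^2r_1^{d_1}r_2^{d_2}\ge\log^2M$. With high probability, all Lipschitz functions $U(x,y)$ and $V(x,z)$ with $U(x_i,y_i)=V(x_i,z_i)$ for $i\in I_1$ satisfy*

$$\sup_{x,y,y'}|U(x,y)-U(x,y')|\le C\log M\,\big(r_1\operatorname{Lip}U+r_2\operatorname{Lip}V\big).$$

*Proof.* Since $\tilde p\ge1/A$, each anchor is a uniform draw with probability $1/A$. Except with probability $e^{-cM}$, the first fold therefore contains a uniform Poisson process of intensity $M/(6A)$. We use only these points.

The hypotheses imply $r_1\ge M^{-1/d_1}$. Cover $\mathcal M_X$ by $O(M)$ balls of radius $r_1$, and fix one such ball $B$. Partition $\mathcal M_Y$ into $N\asymp r_1^{-d_Y}$ cells of diameter at most $2r_1$ and volume comparable to $1/N$.

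The set $B\times\mathcal M_Z$ contains at least $cr_1^{d_X}r_2^{-d_2}$ disjoint balls of radius $r_2/2$. Independently, each of them contains the $(x,z)$-coordinates of exactly two points with probability at least $c(Mr_2^{d_2})^2$. By Chernoff's inequality, the number $m$ of such pairs is at least $cN\log^2M$, except with probability $e^{-c\log^2M}$. For each pair, draw an edge between the cells containing its two $y$-coordinates. Given the $(x,z)$-coordinates, these $m$ edges are independent and identically distributed.

An edge leaves a given set of $k\le N/2$ cells with probability at least $ck/N$. It meets a given cell with probability at most $C/N$. Apply Chernoff's inequality and a union bound over the at most $N^k$ sets of each size $k$. Except with probability $e^{-c\log^2M}$, every such set has at least $ckm/N$ outgoing edges, and every degree is at most $Cm/N$. Every such set then has at least $ck$ outside neighbors. Graph balls thus grow geometrically until they contain more than half the cells, so the diameter is at most $C\log M$.

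On the product of $B$ with one cell, $U$ varies by at most $4r_1\operatorname{Lip}U$. Across an edge with anchors $i,l$,

$$|U(x_i,y_i)-U(x_l,y_l)|=|V(x_i,z_i)-V(x_l,z_l)|\le r_2\operatorname{Lip}V.$$

Sum along a shortest path, and take a union bound over $B$. ∎

### A.2 Matched Pairs

For a matched pair, define

$$\bar\phi(x)=\int\phi(f(x,y))\,p(y\mid x)\,dy,\qquad U=\phi\circ f-\bar\phi,\qquad V=\psi\circ g-\bar\phi .$$

All three functions are $C^\beta$-bounded. Also, $U(x_i,y_i)=V(x_i,z_i)$ on $I_1$, and $\int U(x,y)\,p(y\mid x)\,dy=0$.

**Lemma 2.** *With high probability, every matched pair satisfies $\|U\|_\infty\lesssim\delta(M,1)$. If $d_2>d_1$, it also satisfies $\operatorname{Lip}V\lesssim\rho^{\beta-1}$.*

*Proof.* If $d_2\le d_1$, take $r_1=M^{-1/d_1}\log M$ and $r_2=\rho$. Otherwise, take $r_1=h_1\log M$ and $r_2=s_1$. In both cases Lemma 1 applies, and $r_1^\beta+r_2\rho^{\beta-1}\lesssim\delta(M,1)$.

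With high probability, the points $(x_i,z_i)$, $i\in I_1$, are $(\rho\log M)$-dense. Hence $\|V\|_\infty\le\|U\|_\infty+\rho\log M\operatorname{Lip}V$, and (2) gives $\|V\|_\infty\le2\|U\|_\infty+C(\rho\log M)^\beta$. By (F1),

$$\operatorname{Lip}V\le\frac{C\|U\|_\infty}{\rho\log^2M}+C(\rho\log^2M)^{\beta-1},\qquad
\operatorname{Lip}U\le\frac{C\|U\|_\infty}{r_1\log^2M}+C(r_1\log^2M)^{\beta-1}.$$

Since $U$ is centered in $y$, the left side of Lemma 1 bounds $\|U\|_\infty$. Using $r_2\le\rho$, we obtain

$$\|U\|_\infty\le\frac{C}{\log M}\|U\|_\infty+C(\log M)^C\big(r_1^\beta+r_2\rho^{\beta-1}\big).$$

Absorbing the first term proves the first claim. The second follows from the bound on $\operatorname{Lip}V$, because $\delta(M,1)\le\rho^\beta$ when $d_2>d_1$. ∎

**Lemma 3.** *If $\epsilon_0$ is small enough, then $\bar\Phi=(\bar\phi_1,\dots,\bar\phi_r)$ is bi-Lipschitz, with constants independent of the data and the model.*

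*Proof.* The upper Lipschitz bound is immediate. Fix a smooth embedding $\iota=(\iota_1,\dots,\iota_m)$ of $\mathcal M_X$. By (F3), after multiplying $\iota$ by a small constant, each $\iota_k$ equals both $\phi_k^*\circ f$ and $\psi_k^*\circ g$ for functions of $C^\beta$ norm at most one. Thus $(\phi_k^*,\psi_k^*)$ is a matched pair, and some selected $\phi_{j(k)}$ is within $\epsilon_0$ of $\phi_k^*$ in $C^1$. It follows that $\operatorname{Lip}(\bar\phi_{j(k)}-\iota_k)\le C\epsilon_0$. Therefore

$$|\bar\Phi(x)-\bar\Phi(x')|\ge\max_k|\iota_k(x)-\iota_k(x')|-C\epsilon_0\,d(x,x')\ge(c-C\epsilon_0)\,d(x,x').\qquad∎$$

Lemmas 2 and 3 prove Theorem 1 when $d_2\le d_1$. From now on, assume $d_2>d_1$. Condition on a first fold for which Lemma 2 holds and the points $(x_k,y_k)$ are $h_{\gamma_*}$-dense. The latter has high probability because $Mh_{\gamma_*}^{d_1}=\gamma_*^{-2}$ is a positive power of $M$.

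### A.3 Regression on Close Pairs

Fix a selected matched pair and $\gamma\in\Gamma$, with $h,s$ as in Step 2. Write $w=(x,z)$, and define

$$m_e(x)=s^{-d_2}\iint K_0\Big(\frac{g(w)-g(w')}{s}\Big)\big(V(w)-V(w')\big)^e\,p_{XZ}(w')\,p(z\mid x)\,dw'\,dz,\qquad e=0,1.$$

Let $G=\bar\phi+m_1/m_0$. This is the function that Step 2 estimates.

**Lemma 4.** *We have $\|G\|_{C^\beta}\le C$ and $\|G-\bar\phi\|_\infty\le Cs\operatorname{Lip}V$.*

*Proof.* By (A1), $c\le m_0\le C$ and $|m_1|\le Cs\operatorname{Lip}V$. This gives the second claim.

For the first, work in a finite atlas of $\mathcal M_X\times\mathcal M_Z$ and substitute $w'=w+su$, where $|u|\le C$. This removes the factor $s^{-d_2}$. As a function of $w$, the quotient $(g(w)-g(w+su))/s$ is bounded and has $C^\beta$ norm at most $C/s$. By (F2), the same holds for the kernel factor. The difference $V(w)-V(w+su)$ has supremum norm at most $Cs$ and bounded $C^\beta$ norm. The density factors are $C^\beta$-bounded. Using (F2) and integrating, we get

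$$\|m_1\|_\infty\le Cs,\qquad\|m_1\|_{C^\beta}\le C,\qquad\|1/m_0\|_{C^\beta}\le C/s .$$

One more application of (F2) bounds $\|m_1/m_0\|_{C^\beta}$. ∎

**Lemma 5.** *Suppose that the model belongs to $\mathcal P(\gamma_0)$. With high probability, the minimizer $\hat\chi$ in Step 2 satisfies*

$$\sup_{x,y}|\hat\chi(f(x,y))-G(x)|\lesssim(1+\gamma_0/\gamma)\,\delta(M,\gamma).$$

*Proof.* By (F3) and Lemma 4, for large $C_1$ there is a feasible $\chi^*$ with $\chi^*(f(x,y))=G(x)$. The labels satisfy

$$\lambda_{il}=\bar\phi(x_i)+V(w_i)-V(w_l)+U(x_l,y_l).$$

Whenever $K_{il}\ne0$, Lemmas 2 and 4 show that $|G(x_i)-\lambda_{il}|\le\sigma$, where

$$\sigma\lesssim\delta(M,1)+s\rho^{\beta-1}\le2s\rho^{\beta-1}=2\delta(M,\gamma)/\gamma .$$

Here we used (3) and $s_1\le s_\gamma$. Fix $k\in I_1$, and let $F_{il}$ be the summand in the numerator of $T_k(\chi^*)$. Put $n=M^2h^{d_1}s^{d_2}$, so that $n\ge\gamma^{-2}\log^6M$.

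*Mean.* If both anchors had density $p$, then $F_{il}$ would have mean zero. Indeed, conditional independence gives $\mathbb E[U(x_l,y_l)\mid w_l]=0$. It also makes $z_i$ have density $p(\cdot\mid x_i)$ given $(x_i,y_i)$, and the definition of $G$ cancels the remaining terms.

Now replace $p$ by $\tilde p$, one anchor at a time. We have

$$|F_{il}|\le\sigma\,\mathbf 1\{d((x_i,y_i),(x_k,y_k))\le Ah\}\ \mathbf 1\{d(x_i,x_l)\le As\}\ \mathbf 1\{d(z_i,z_l)\le As\}.$$

In each replacement, first integrate over the $z$-coordinate of the other anchor, which gives $Cs^{d_Z}$. Next integrate $|\tilde p-p|$ over the $z$-coordinate of the replaced anchor, which gives $A\gamma_0$. The remaining integrals give $Cs^{d_X}h^{d_1}$. Thus $|\mathbb E\sum F_{il}|\le C\sigma\gamma_0n$.

*Fluctuation.* Each event in this paragraph fails with probability at most $M^{-5}$. Since $s\le\rho$, every second-view ball of radius $s$ contains at most $C\log M$ anchors of $I_3$.

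The sums $\mathbb E[\sum F_{il}\mid I_3]$ and $\mathbb E[\sum|F_{il}|\mid I_3]$ consist of independent terms indexed by $l$. Each term is bounded by $C\sigma Ms^{d_2}\le C\sigma$, and their absolute means total at most $C\sigma n$. By Bernstein's inequality, both sums are within $C\sigma\sqrt{n\log M}$ of their means.

Given such an $I_3$, the sum $\sum F_{il}$ consists of independent terms indexed by $i$. Each is bounded by $C\sigma\log M$, and their absolute means total at most $C\sigma n$. A second application of Bernstein's inequality gives

$$\Big|\sum F_{il}-\mathbb E\sum F_{il}\Big|\le C\sigma\sqrt n\,\log^2M .$$

The denominator of $T_k$ has mean at least $cn$, and the same argument shows that it is at least $cn/2$. A union bound over $k$ yields

$$\max_k|T_k(\chi^*)|\le\tau:=C\sigma(\gamma_0+\gamma).$$

*Conclusion.* Let $E=(\hat\chi-\chi^*)\circ f$. Since $\hat\chi$ is a minimizer, $|T_k(\hat\chi)-T_k(\chi^*)|\le2\tau$. This difference is a weighted average of values of $E$ within distance $Ah$ of $(x_k,y_k)$. These centers are $h$-dense, so $\|E\|_\infty\le2\tau+Ch\operatorname{Lip}E$. By (2), $\|E\|_\infty\le C(\tau+h^\beta)$, which proves the claim. ∎

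### A.4 Selection of the Discrepancy Level

Let $G_\gamma$ collect the $r$ functions $G$ at level $\gamma$. By Lemma 4, $G_\gamma$ is $C^\beta$-bounded and uniformly within $o(1)$ of $\bar\Phi$. By (F1) and Lemma 3, it is bi-Lipschitz with fixed constants. Since $\gamma_0\le1$ and $\delta(M,\gamma)/\gamma\le\rho^\beta$, Lemma 5 also shows that every $\hat\Phi_\gamma\circ f$ is uniformly within $o(1)$ of $\bar\Phi$.

Let $\gamma_1$ be the smallest grid value that is at least $\gamma_0$. Then $\delta(M,\gamma_1)\le2\delta(M,\gamma_0)$. For grid values $\gamma'\ge\gamma_1$, Lemma 5 gives

$$\|\hat\Phi_{\gamma'}\circ f-G_{\gamma'}\|_\infty\lesssim\delta(M,\gamma').$$

By (F3), there is a $C^\beta$-bounded $\Theta$ with $\Theta\circ G_{\gamma'}=G_{\gamma_1}$. Hence $\gamma_1$ passes if $C_2$ and $C_3$ are large enough, and $\hat\gamma\le\gamma_1$. If $\hat\gamma=\gamma_1$, we are done.

Otherwise, take the map $\Theta$ from the comparison of $\hat\gamma$ with $\gamma_1$. The function $(\hat\Phi-\Theta\circ\hat\Phi_{\gamma_1})\circ f$ is $C^\beta$-bounded, and it is $\lesssim\delta(M,\gamma_1)$ on an $h_{\gamma_*}$-dense set. By (2), the same bound holds everywhere. Thus

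$$\|\hat\Phi\circ f-\Theta\circ G_{\gamma_1}\|_\infty\lesssim\delta(M,\gamma_0).$$

The map $\Theta\circ G_{\gamma_1}$ is $C^\beta$-bounded and uniformly within $o(1)$ of $\bar\Phi$, so it is bi-Lipschitz with fixed constants. This proves Theorem 1. ∎

## B Lower Bound Proof

Fix a small $\epsilon>0$ and write $\gamma=\gamma_M$. Constants may now also depend on $\epsilon$ and $\kappa$. We prove a lower bound of $cM^{-\beta\epsilon}\delta(M,\gamma)$, which suffices because $\epsilon$ is arbitrary.

We take $p\equiv1$, $f=f_0\circ F$ and $g=g_0\circ H$, where $F,H$ are diffeomorphisms close enough to the identity in $C^\beta$ for (A1) to hold. Since $f_0,g_0$ are fixed and injective, we regard $a=F(x,y)$ and $b=H(x,z)$ as the observations. Choose charts centered at a point of $\mathcal M_X$ and a point of $\mathcal M_Y$ in which the volume is Lebesgue measure. Write $a_X$ for the $\mathcal M_X$-component of $a$, and $\mathbf e_1$ for the first coordinate vector.

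### B.1 The First View

Let $F_0$ be the identity. Let $F_1^{-1}$ rotate the $(x_1,y_1)$-plane by the angle $c_0h^{\beta-1}\vartheta(|a|/h)$. Here $\vartheta$ is a smooth cutoff with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. The map $F_1$ preserves volume and is within $Cc_0$ of the identity in $C^\beta$. Take $c_0$ small.

Under both hypotheses $j=0,1$, the unaligned samples are uniform, so they carry no information. The common variable of $a$ under hypothesis $j$ is

$$u_j(a)=a_X+j\,h^\beta e(a)\,\mathbf e_1,$$

where $|e|\le1$ and $e$ vanishes outside the ball $|a|<h$. Call an anchor *marked* if $a$ lies in this ball.

Consider $a^*=(0,h\mathbf e_1/2)$ and a fixed point $a^{**}=(0,y^{**})$ with $y^{**}\neq0$. Their common variables coincide under $j=0$ and are at distance at least $ch^\beta$ under $j=1$. If $\operatorname{err}_\kappa(\hat\Phi)<c_1h^\beta$ for a small enough $c_1$, comparing $|\hat\Phi(a^*)-\hat\Phi(a^{**})|$ with $2c_1h^\beta$ therefore identifies $j$. It suffices to construct priors on $(H,\tilde p)$ under the two hypotheses such that the anchor laws have total variation distance $o(1)$.

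If $d_2\le d_1$, take $h=M^{-\epsilon-1/d_1}$, $H=\mathrm{id}$ and $\tilde p\equiv1$. With probability $1-o(1)$ no anchor is marked, and on this event the two laws agree. This proves the theorem in that case.

From now on, assume $d_2>d_1$. Put $\bar\gamma=\max\{\gamma,\gamma_*\}$ and

$$h=M^{-\epsilon}h_{\bar\gamma},\qquad\varrho=M^{-\epsilon}\rho,\qquad\sigma=\frac{\varrho^\beta}{\log^2M},\qquad\eta=\frac{h^\beta}{\sigma},\qquad\theta=\frac{s_{\bar\gamma}}{\rho}.$$

By Sec. 4.2, we have $h\le\varrho$, $M^{-1}\le\theta\le1$, and

$$\eta=\bar\gamma\,\theta\log^2M,\qquad Mh^{d_1}\eta^2=M^{-\epsilon d_1}\,\theta^{2-d_2}\log^4M.\tag{4}$$

### B.2 The Second View

Let $v$ range over a maximal $\varrho$-separated subset of $\mathcal M_Z$. Choose a smooth partition of unity $\chi_v$ with supports in $B(v,2\varrho)$. Choose a cutoff $\chi_X$ supported in $|x|<2\varrho$ and equal to one on $|x|\le\varrho$. These functions can be chosen with $k$-th derivatives of order $\varrho^{-k}$.

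Write $\omega=(a,z)$, and define the cells and node maps

$$\Omega_v=\{\omega:\ |a_X|<2\varrho,\ d(z,v)<2\varrho\},\qquad t_v(x,z)=\frac{(x,\exp_v^{-1}z)}{8\varrho}\in\mathbb R^{d_2}.$$

The cells have bounded overlap and volume at most $C\varrho^{d_2}$. The *node* of $\omega\in\Omega_v$ is $t_v(a_X,z)$, and its norm is less than $1/2$. Fix an integer $K$ such that

$$\varrho^{-d_Z}(M\varrho^{d_2})^{K+1}\to0.\tag{5}$$

Let $P_c$ denote the polynomial of degree at most $K$ on $\mathbb R^{d_2}$ with coefficient vector $c$. Given coefficients $\mathbf c=(c_v)$, set

$$H(x,z)=\big(x+\xi(x,z)\,\mathbf e_1,\ z\big),\qquad \xi(x,z)=\sigma\,\chi_X(x)\sum_v\chi_v(z)\,P_{c_v}(t_v(x,z)).$$

If all $|c_v|\le\log M$, then $\|\xi\|_{C^\beta}\le C/\log M$, so $H$ is admissible.

An anchor is a fixed function of its *design point* $\omega$ and a scalar response, namely the displacement of $b$ from $(a_X,z)$ along $\mathbf e_1$, divided by $\sigma$. Under hypothesis $j$, the response is

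$$\chi_X(a_X)\sum_v\chi_v(z)\Big[P_{c_v}(t_v(a_X,z))+j\,e_v(c_v,\omega)\Big],\tag{6}$$

where

$$e_v(c,\omega)=\eta\,e(a)+P_c(t_v(u_1(a),z))-P_c(t_v(a_X,z)).$$

To obtain (6), note that a marked anchor has $\chi_X(a_X)=\chi_X(u_1(a))=1$, and that $\sum_v\chi_v=1$. The function $e_v$ vanishes at unmarked anchors. It is affine in $c$, with constant term at most $\eta$ and gradient of norm at most $Ch^\beta/\varrho\le\eta/\log M$. We use (6) to define the data for all $\mathbf c$.

Suppose that a cell contains $k\le K$ design points $\omega_i$ with distinct nodes $t_i$. Let $\pi_i=\prod_{l\ne i}|t_i-t_l|$, and let $\mathbf l_i$ be the coefficient vector of the Lagrange polynomial

$$t\mapsto\prod_{l\ne i}\Big\langle t-t_l,\ \frac{t_i-t_l}{|t_i-t_l|^2}\Big\rangle .$$

Then $|\mathbf l_i|\le C/\pi_i$. Define the affine map

$$\Psi_v(c)=c+\sum_ie_v(c,\omega_i)\,\mathbf l_i .$$

It satisfies $P_{\Psi_vc}(t_i)=P_c(t_i)+e_v(c,\omega_i)$. Hence, if every cell has at most $K$ points and distinct nodes, **the data under hypothesis 1 with coefficients $\mathbf c$ equal the data under hypothesis 0 with coefficients $\Psi\mathbf c=(\Psi_vc_v)$.**

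It remains to hide this change of coefficients. Biased selection will hide it at well-separated nodes, and a Gaussian prior on $\mathbf c$ will hide the rest.

### B.3 Sparse Selection Weights

Consider functions $R(c;\omega_1,\dots,\omega_k)$, where $|c|\le\log M$ and $\omega_i\in\Omega_v$. Let $\|R\|_\otimes$ be the infimum of the numbers $t$ for which

$$R=\mathbb E_\zeta\Big[\alpha(c,\zeta)\prod_{i=1}^k\phi_i(\zeta,\omega_i)\Big],\qquad|\alpha|\le t,\quad|\phi_i|\le1,$$

for some random element $\zeta$ and measurable real functions $\alpha,\phi_i$. This norm dominates the supremum norm. Mixing representations shows that it is countably subadditive, and multiplying independent representations shows that it is submultiplicative. For a function of $c$ alone, or of one $\omega_i$ alone, it equals the supremum norm.

**Lemma 6.** *Fix $K$ and $\mu\in(0,1)$. There is $\epsilon_1>0$ with the following property. Let $\gamma'\in[0,1]$. For $1\le k\le K$, let $R_k$ be symmetric in $\omega_1,\dots,\omega_k$, with $\|R_k-1\|_\otimes\le\epsilon_1\gamma'$, and put $R_0=1$. Then there are a random function $w:\Omega_v\to[1-\mu,1+\mu]$ and random variables $\Lambda(c)\in[1/2,3/2]$ such that $w\equiv1$ outside an event of probability $\gamma'$, and*

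$$\mathbb E\Big[\Lambda(c)\prod_{i=1}^kw(\omega_i)\Big]=R_k(c;\omega_1,\dots,\omega_k)\ \mathbb E\Big[\prod_{i=1}^kw(\omega_i)\Big],\qquad0\le k\le K.\tag{7}$$

*Proof.* If $\gamma'=0$, take $w=\Lambda=1$. Otherwise, symmetrize a representation of $R_k-1$. With independent random signs $\varepsilon_m$, we have the polarization identity

$$\frac1{k!}\sum_{\text{permutations }\varsigma}\ \prod_i\phi_{\varsigma(i)}(\omega_i)=\frac{k^k}{k!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\prod_i\Big(\frac1k\sum_m\varepsilon_m\phi_m(\omega_i)\Big)\Big].$$

We may therefore write, with one random element $\zeta$ for all $k$,

$$R_k-1=\mathbb E\Big[\alpha_k(c,\zeta)\prod_i\phi_k(\zeta,\omega_i)\Big],\qquad|\phi_k|\le1,\quad|\alpha_k|\le C_K\epsilon_1\gamma'.$$

Let $S$ and $T$ be independent and uniform on $K+1$ distinct points of $[1-\mu/2,1+\mu/2]$ and $[-\mu/4,\mu/4]$, respectively. Vandermonde matrices are invertible, so there are functions $g_k$, bounded in terms of $K$ and $\mu$, with

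$$\mathbb E[g_k(S,T)\,S^iT^m]=\mathbf 1\{(i,m)=(0,k)\},\qquad0\le i,m\le K.$$

Take independent copies $(B_n,k_n,\zeta_n,S_n,T_n)$, $n\ge1$, with independent components. Here $B_n$ is Bernoulli with mean $\gamma'$, and $k_n$ is uniform on $\{1,\dots,K\}$. Define

$$w_n=\begin{cases}1,&B_n=0,\\ S_n+T_n\,\phi_{k_n}(\zeta_n,\cdot)\,w_{n+1},&B_n=1.\end{cases}$$

Each step is a contraction that preserves $[1-\mu,1+\mu]$, so the recursion has a unique solution in this interval. The function $w_2$ has the same law as $w_1$ and is independent of the first block. Set

$$w=w_1,\qquad\Lambda(c)=1+\frac K{\gamma'}\,B_1\,\alpha_{k_1}(c,\zeta_1)\,g_{k_1}(S_1,T_1).$$

For small $\epsilon_1$, we have $|\Lambda-1|\le1/2$. On $\{B_1=1\}$, the product $\prod_{i\le k}w(\omega_i)$ is a homogeneous polynomial of degree $k$ in $(S_1,T_1)$. Averaging it against $g_{k_1}$ gives zero unless $k_1=k$, and in that case extracts the coefficient of $T_1^k$. Thus, for $k\geq1$,

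$$\mathbb E\Big[(\Lambda-1)\prod_iw(\omega_i)\Big]=\mathbb E\Big[\alpha_k\prod_i\phi_k(\zeta,\omega_i)\Big]\ \mathbb E\Big[\prod_iw_2(\omega_i)\Big].$$

For $k=0$ the left side is zero. This proves (7). ∎

### B.4 The Priors

Put $\tau=\theta(\log M)^{K+6}$. Choose a smooth $\vartheta_1\ge0$ supported in $[1/2,2]$ such that $\sum_{n\ge0}\vartheta_1(2^nx)=1$ for $0<x\le1$. Truncate the Lagrange coefficients by setting

$$\tilde{\mathbf l}_i=\mathbf l_i\sum_{(n_l)}\ \prod_{l\ne i}\vartheta_1\big(2^{n_l}|t_i-t_l|\big).$$

The sum is over nonnegative integers $(n_l)_{l\neq i}$ with $2^{\sum n_l}\le2^K/\tau$. We set $\tilde{\mathbf l}_i=0$ if another node coincides with $t_i$. Every nonzero term of the unrestricted sum has $2^{\sum n_l}\le2^K/\pi_i$, so

$$|\mathbf l_i-\tilde{\mathbf l}_i|\le C\pi_i^{-1}\,\mathbf 1\{\pi_i<\tau\}.\tag{8}$$

We claim that each component of $\tilde{\mathbf l}_i$ has $\otimes$-norm at most $C\tau^{-1}\log^KM$. Let $\Upsilon(t)=\vartheta_1(|t|)\,t/|t|^2$, which is smooth and compactly supported. Then $\vartheta_1(2^n|t|)\,t/|t|^2=2^n\Upsilon(2^nt)$. By Fourier inversion and the addition formula for the cosine, each component of $\Upsilon(2^n(t_i-t_l))$ has $\otimes$-norm at most a constant independent of $n$. The term indexed by $(n_l)$ therefore has norm at most $C2^{\sum n_l}\le C/\tau$. There are at most $C\log^KM$ terms, which proves the claim.

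Define $\tilde\Psi_v(c)=c+\Delta(c)$, where $\Delta(c)=\sum_ie_v(c,\omega_i)\,\tilde{\mathbf l}_i$. The function $e_v$ and its gradient in $c$ have $\otimes$-norm at most $C\eta$. By (4), the entries of $\Delta$ and $\nabla\Delta$ have $\otimes$-norm at most $C\bar\gamma/\log^4M$. In particular, $\tilde\Psi_v$ is an affine bijection, and it is within $o(1)$ of the identity in $C^1$ on $\{|c|\le\log M\}$.

Let $\varphi$ be the standard Gaussian density, and put

$$R_k=\frac{\varphi(\tilde\Psi_vc)\det\nabla\tilde\Psi_v}{\varphi(c)}=\exp\Big(-\langle c,\Delta\rangle-\tfrac12|\Delta|^2\Big)\det(I+\nabla\Delta).$$

This function is symmetric in the design points. If $\gamma>\gamma_*$, expanding the exponential and the determinant gives $\|R_k-1\|_\otimes\le C\gamma/\log^3M$. If $\gamma\le\gamma_*$, then $\theta=1$ and $\tau>2^K$, so $\tilde{\mathbf l}_i=0$ and $R_k=1$. In both cases, Lemma 6 applies with $\gamma'=\gamma/\log M$.

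Take the resulting $(w_v,\Lambda_v)$ independently across cells. Extend $w_v$ by one outside $\Omega_v$, and set $\Lambda_v(c)=1$ for $|c|>\log M$. Let

$$W=\prod_vw_v,\qquad \mathcal Z=\int W(\omega)\,d\omega .$$

By bounded overlap, we can choose $\mu$ so small that $1/2\le W/\mathcal Z\le2$.

Start from independent standard Gaussian vectors $c_v$, independent of the weights. The prior under hypothesis $j$ is obtained by reweighting this law by

$$\mathcal Z^M\prod_v\Lambda_v(c_v)^j$$

and normalizing. Given the parameters, the design points are independent with density $W/\mathcal Z$. Since $F_j$ preserves volume, this corresponds to $\tilde p(x,y,z)=W(F_j(x,y),z)/\mathcal Z$.

**Lemma 7.** *Under both priors, with probability $1-o(1)$, all $|c_v|\le\frac12\log M$, the model belongs to $\mathcal P(\gamma)$, and every cell contains at most $K$ design points.*

*Proof.* Given all the randomness defining the weights, the $c_v$ have densities at most $3\varphi$. The first claim follows from a Gaussian tail bound and a union bound. The last follows from (5), because the design density is at most two.

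It remains to check the discrepancy. Changing one $w_v$ changes $\mathcal Z$ by at most $C\varrho^{d_2}$, so it changes $\mathcal Z^M$ by a factor of at most two. Since $\Lambda_v\le3/2$, each $w_v$ is nonconstant or different from one with probability at most $3\gamma'$ under either prior. If $N$ cells have this property, then $W(a,\cdot)=1$ outside a set of volume $CN\varrho^{d_Z}$, for every $a$. Hence

$$\sup_{x,y}\int|\tilde p-1|\,dz\le CN\varrho^{d_Z},\qquad\mathbb E\big[N\varrho^{d_Z}\big]\le C\gamma/\log M .$$

Markov's inequality proves (A3) with probability $1-o(1)$. ∎

### B.5 Indistinguishability

Let $Q_j$ be the joint law of $\mathbf c$ and the design $\boldsymbol\omega$ under hypothesis $j$. Let $J_v$ index the design points in $\Omega_v$. Define $\Psi_v$ and $\tilde\Psi_v$ to be the identity if $|J_v|>K$. Nodes are almost surely distinct.

*The part hidden by selection.* The factor $\mathcal Z^M$ in the prior cancels the normalization of the design density. Thus $Q_j$ has density proportional to

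$$\prod_v\varphi(c_v)\ \mathbb E\Big[\Lambda_v(c_v)^j\prod_{i\in J_v}w_v(\omega_i)\Big].$$

In particular, under $Q_0$ the vector $\mathbf c$ is standard Gaussian and independent of $\boldsymbol\omega$.

Let $\mathcal E$ be the event that $|J_v|\le K$ and $|c_v|\le\log M$ for all $v$. By (7), the density of $Q_1$ on $\mathcal E$ is proportional to

$$\prod_v\varphi(\tilde\Psi_vc_v)\,\det\nabla\tilde\Psi_v\ \ \mathbb E\Big[\prod_{i\in J_v}w_v(\omega_i)\Big].$$

The map $(\mathbf c,\boldsymbol\omega)\mapsto(\tilde\Psi\mathbf c,\boldsymbol\omega)$ therefore sends $Q_1(\,\cdot\mid\mathcal E)$ exactly to $Q_0(\,\cdot\mid\mathcal E')$, where $\mathcal E'$ is the image of $\mathcal E$. This image contains the event that $|J_v|\le K$ and $|c_v|\le\frac12\log M$ for all $v$. By Lemma 7, the law of $(\tilde\Psi\mathbf c,\boldsymbol\omega)$ under $Q_1$ is within $o(1)$ of $Q_0$ in total variation.

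*The part hidden by the Gaussian prior.* By Sec. B.2, it now suffices to show that under $Q_0$, the laws of $(\Psi\tilde\Psi^{-1}\mathbf c,\boldsymbol\omega)$ and $(\mathbf c,\boldsymbol\omega)$ are within $o(1)$. For a fixed design,

$$\Psi_v\tilde\Psi_v^{-1}c=c+\sum_{i\in J_v}e_v(\tilde\Psi_v^{-1}c,\omega_i)\,(\mathbf l_i-\tilde{\mathbf l}_i).$$

Only marked points contribute. For each of them, the scalar factor is affine in $c$, with constant term and gradient bounded by $C\eta$. Hence $\Psi\tilde\Psi^{-1}\mathbf c=(I+\mathbf B)\mathbf c+\mathbf b$, and (8) gives

$$\|\mathbf B\|_{\mathrm{HS}}^2+|\mathbf b|^2\le C\Sigma,\qquad\Sigma:=\eta^2\sum_v\ \sum_{i\in J_v\text{ marked}}\pi_{i,v}^{-2}\,\mathbf 1\{\pi_{i,v}<\tau\},$$

where $\pi_{i,v}$ is the quantity $\pi_i$ computed in cell $v$. When $\|\mathbf B\|_{\mathrm{HS}}\le1/2$, the Kullback–Leibler divergence of the law of $(I+\mathbf B)\mathbf c+\mathbf b$ from the standard Gaussian is at most $C(\|\mathbf B\|_{\mathrm{HS}}^2+|\mathbf b|^2)$, in any dimension. By Pinsker's inequality, the required total variation distance is at most $C\,\mathbb E\min\{1,\sqrt\Sigma\}$.

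Set $\nu=d_2-\epsilon$, so that $2\le\nu<d_2$. Condition on the weights and on a design point $\omega_i\in\Omega_v$. Each other point contributes to $\pi_{i,v}^{-\nu}$ an independent factor, equal to $|t_l-t_i|^{-\nu}$ if the point lies in $\Omega_v$ and to one otherwise. Since $|t|^{-\nu}$ is locally integrable in $\mathbb R^{d_2}$, this factor has mean at most $1+C\varrho^{d_2}$. As $M\varrho^{d_2}\to0$, the conditional mean of $\pi_{i,v}^{-\nu}$ is at most two.

Each anchor is marked with probability at most $Ch^{d_1}$ and lies in a bounded number of cells. Using $\pi^{-2}\mathbf 1\{\pi<\tau\}\le\tau^{\nu-2}\pi^{-\nu}$, equation (4), and $\theta\ge1/M$, we conclude that

$$\mathbb E\,\Sigma\le CMh^{d_1}\eta^2\,\tau^{\nu-2}\lesssim M^{-\epsilon d_1}\theta^{-\epsilon}\le M^{-\epsilon(d_1-1)} .$$

Since $d_1\ge2$, it follows that $\mathbb E\,\Sigma\to0$.

The two anchor laws are therefore within $o(1)$ in total variation. By Lemma 7, this remains true after conditioning each prior on membership in $\mathcal P(\gamma)$. By Sec. B.1, the two probabilities of $\operatorname{err}_\kappa(\hat\Phi)\ge c_1h^\beta$ sum to at least $1-o(1)$. Finally, $h^\beta=M^{-\beta\epsilon}\delta(M,\gamma)$, which proves Theorem 2. ∎
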